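# Why DPO Can Fail on Every Preference Distribution and When Reweighting Fixes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) can lower the expected reward when the policy class cannot express the true reward. In the example of Gopalan et al. (2025), this failure is caused by skewed comparison frequencies and disappears when they are rebalanced. We ask whether good frequencies always exist. For linear softmax policies with one-token responses, they do. With two-token responses, they do not. We construct a one-parameter model with base reward near $1/2$ in which *every local minimizer* of the DPO loss, under *every* distribution of comparisons, has reward near $0$. Reinforcement learning from human feedback (RLHF) and online DPO both reach reward near $1$. Two further examples address strong regularization and early stopping. We also determine how much misspecification reweighting can absorb. At KL coefficient $\beta$, some distribution makes the RLHF policy a local minimizer whenever the misspecification is below $\log(1+\beta)$. This threshold is asymptotically sharp both as $\beta\to0$ and as $\beta\to\infty$.

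## 1 Introduction

Preference alignment uses pairwise comparisons to move a language model toward responses of high latent reward. Two-stage RLHF estimates this reward and then maximizes it under a KL penalty. DPO (Rafailov et al., 2023) replaces both stages by one logistic loss on the policy. The two methods agree when the policy class is unrestricted.

Gopalan et al. (2025) explain what changes for a parametric class. There, DPO projects the true reward onto the rewards that the class can express, with weights given by how often each pair is compared. In their three-response example, one choice of weights makes DPO worse than the base policy, while other choices work well. They treat the weights as given and modify the loss, which leads to their algorithm AuxDPO.

In practice, much effort goes into choosing these weights, by filtering pairs, selecting them actively, or sampling them from better policies. Suppose that a curator knows the true reward and may assign any frequency to any pair, provided that the labels remain truthful. Can the curator always make DPO reproduce RLHF, or at least prevent it from doing harm? Can a fixed dataset always match online sampling? We answer these questions negatively, and identify a regime in which reweighting does succeed. Our contributions are as follows.

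1. We give a two-token, one-parameter model in which all local minimizers of all DPO losses have nearly the lowest possible reward. Online DPO reaches nearly the highest, at a strict local *maximum* of the loss on its own data (Proposition 2).

2. For every $\beta$, we give a three-response example in which DPO lowers the reward under every connected comparison distribution (Proposition 4). In another example, no distribution, no $\beta$ and no stopping time brings offline DPO near the reward–KL trade-off of online DPO (Proposition 5).

3. We show that reweighting always repairs one-token models. For responses of any length, it repairs DPO locally when the misspecification is below $\log(1+\beta)$ (Proposition 6). Two-token examples match this threshold asymptotically (Proposition 7).

**Related work.** The closest results are Proposition 3 of Gopalan et al. (2025) and the examples of Shi et al. (2025), which separate RLHF, DPO and online DPO under misspecification. Each fixes the sampling rule. Song et al. (2024) and Kim et al. (2026) separate online from offline learning through the coverage of the offline data. Our examples allow any distribution, including one chosen with knowledge of the reward. We know of no earlier lower bound for DPO with this order of quantifiers.

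Han et al. (2026) optimize the choice of pairs under realizability, and Chen et al. (2026) study how sampling moves the optimum. Feng et al. (2025) use a sampler, related to that of Shi et al. (2024), which aligns the DPO and RLHF gradients up to a second-order error. The weights in Proposition 6 adapt their idea by replacing a tangent of the sigmoid with a secant. Our examples show that even exact agreement of the gradients is insufficient offline.

Tang et al. (2024) found on most of their tasks that training on the shuffled data of an online run does not reproduce that run's performance. We prove that such a gap can persist for every fixed distribution, without claiming that our mechanism caused theirs. Proposition 4 uses likelihood displacement (Razin et al., 2024).

## 2 Preliminaries

Prompts $s$ are drawn from a positive distribution $\rho$ on a finite set. The responses to each prompt are the leaves of a finite tree of tokens. We use autoregressive linear softmax policies (Foster et al., 2025; Shi et al., 2025): after a prefix $h$, the token $t$ has probability
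$$\pi_\theta(t\mid s,h)\propto\exp\big(b(s,h,t)+\theta^\top\phi(s,h,t)\big),\qquad\theta\in\mathbb R^d .$$
An instance is *$H$-token* if its responses have at most $H$ tokens. The example of Gopalan et al. is one-token.

Let $\pi_{\theta_0}$ be the base policy and $r^*$ the true reward. Write
$$V(\theta)=\mathbb E_{\rho,\pi_\theta}[r^*],\qquad \mathrm{KL}(\theta)=\mathbb E_\rho D_{\rm KL}(\pi_\theta\|\pi_{\theta_0}),\qquad J=V-\beta\,\mathrm{KL}.$$
An *RLHF solution* is a maximizer of $J$. The implicit reward is $r_\theta^\beta=\beta\log(\pi_\theta/\pi_{\theta_0})$.

Let $i=(s,a,a')$ range over the pairs of distinct responses to a common prompt. Each pair is listed once, in whichever order is convenient. Define
$$y_i=r^*(s,a)-r^*(s,a'),\qquad x_i(\theta)=\beta m_i(\theta)=r^\beta_\theta(s,a)-r^\beta_\theta(s,a').$$
We call $m_i$ the margin. Labels follow the Bradley–Terry–Luce model, so $a$ wins with probability $\sigma(y_i)$, where $\sigma(y)=1/(1+e^{-y})$.

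A *design* is any nonzero vector of weights $n_i\ge0$. It is *connected* if, for each prompt, the pairs of positive weight connect all responses. Up to an additive constant, the population DPO loss is
$$\mathcal L_n(\theta)=\sum_i n_i\ell_i(\theta),\qquad \ell_i(\theta)=d_{\rm KL}\big(\sigma(y_i)\,\|\,\sigma(x_i(\theta))\big),$$
where $d_{\rm KL}$ is the Bernoulli divergence (Gopalan et al., 2025, Proposition 1). As a function of $x_i$, the loss $\ell_i$ is strictly convex, has derivative $\sigma(x_i)-\sigma(y_i)$, and tends to infinity at both ends.

The on-policy design is $\omega_i(\theta)=\rho(s)\pi_\theta(a|s)\pi_\theta(a'|s)$. For any functions $f$ and $g$, it satisfies
$$\sum_i\omega_i\,\big(f(s,a)-f(s,a')\big)\big(g(s,a)-g(s,a')\big)=\mathbb E_\rho\mathrm{Cov}_{\pi_\theta}(f,g).\tag{1}$$
*Online DPO* (Guo et al., 2024) takes each gradient step on the current on-policy design. We study its population flow from $\theta_0$:
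$$\dot\theta=\beta\sum_i\omega_i(\theta)\big(\sigma(y_i)-\sigma(x_i)\big)\nabla m_i .\tag{2}$$

## 3 Failure of DPO under Every Design

### 3.1 Local Geometry of the Loss

To rule out all designs at once, we seek a differential inequality that every pair satisfies separately. For a pair with $g_i:=y_i-x_i>0$, put
$$h_i=\frac{\sigma'(x_i)}{\sigma(y_i)-\sigma(x_i)}=\frac{1+e^{x_i+g_i}}{(1+e^{x_i})(e^{g_i}-1)},\qquad\text{so that}\qquad \frac1{e^{g_i}-1}\le h_i\le1+\frac1{g_i}.\tag{3}$$

**Lemma 1 (A certificate against all designs).** *Let $d=1$. Suppose that at $\theta$ the pairs can be ordered so that every $g_i>0$, and that some $\lambda\in\mathbb R$ satisfies*
$$m_i''+\lambda m_i'>\beta h_i(m_i')^2\qquad\text{for every pair }i.\tag{4}$$
*Then, for every design, either $\mathcal L_n'(\theta)\neq0$ or $\mathcal L_n''(\theta)<0$. In particular, $\theta$ is never a local minimizer.*

*Proof.* The chain rule gives
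$$\ell_i''+\lambda\ell_i'=-\beta\big(\sigma(y_i)-\sigma(x_i)\big)\big[m_i''+\lambda m_i'-\beta h_i(m_i')^2\big]<0 .$$
Summing with the weights $n_i$ yields $\mathcal L_n''+\lambda\mathcal L_n'<0$. ∎

In a one-token model, the normalizing constant cancels from each margin, so $m_i''=0$. With two tokens, responses with different first tokens have different normalizers. This is the source of curvature in our main example.

**Proposition 2 (Every design fails, while online DPO succeeds).** *Let $0<\varepsilon\le1/20$. There is a promptless, two-token, one-parameter instance with $O(\log(1/\varepsilon))$ responses, rewards in $[0,1]$ and $|V(\theta_0)-\tfrac12|\le\varepsilon$, such that for all $0<\beta\le\varepsilon/(500\log(1/\varepsilon))$:*

*(i) for every design, $\mathcal L_n$ attains its minimum, and every local minimizer has $V\le2\varepsilon$;*

*(ii) RLHF solutions exist and have $V\ge1-3\varepsilon$;*

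*(iii) online DPO converges to a policy with $V\ge1-4\varepsilon$.*

*For $\beta\le\varepsilon^3/160$, the same holds for an instance with five responses.*

*Proof.* Fix an integer $K\ge2$, and set $N=K-1$, $T=\frac2K\log\frac1\varepsilon$ and $\zeta=\operatorname{sech}^2T$. We build an instance with $2K+1$ responses for which (i)–(iii) hold whenever
$$\beta\le\varepsilon\zeta/(80K).\tag{5}$$
The choice $K=\lceil2\log(1/\varepsilon)\rceil\le2.5\log(1/\varepsilon)$ has $\zeta>0.4$, and the choice $K=2$ has $\zeta\ge\varepsilon^2$. These give the two stated ranges of $\beta$. Since $\cosh^2T\ge2T$, condition (5) also implies $\beta KT\le\varepsilon/160$.

*The instance.* The first token $t\in\{-1,0,1\}$ has probability proportional to $\varepsilon e^{-K\theta}$, $1$ and $\varepsilon e^{K\theta}$, respectively. The token $0$ completes a response $a^*$ of reward $1$. After $t=\pm1$, a second token $j\in\{-N,-N+2,\dots,N\}$ is drawn with probability
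$$\binom{N}{(N+j)/2}\frac{e^{j\theta}}{(2\cosh\theta)^N}.$$
The sums $c=Kt+j$ are the distinct odd integers with $|c|<2K$. Call the corresponding response $z_c$, and give it reward $\varepsilon(c+2K)/(4K)\in(0,\varepsilon)$. The probability of $a^*$ and its derivative are
$$P(\theta)=\frac1{1+2\varepsilon\cosh K\theta},\qquad P'=-KP(1-P)\tanh K\theta,$$
and $P\le V\le P+\varepsilon$. Take $\theta_0=-T/2$, so that $P(\theta_0)=1/(2+\varepsilon^2)$. Outside $I=[-T,T]$ we have $P\le\varepsilon$, and hence $V\le2\varepsilon$.

Order each pair by decreasing reward. There are two types:
$$\begin{aligned}(a^*,z_c):&\quad m_i'=N\tanh\theta-c\in[-3K,3K],&&m_i''=N\operatorname{sech}^2\theta;\\ (z_c,z_{c'}):&\quad m_i'=c-c'\in[2,4K],&&m_i''=0 .\end{aligned}$$
On $I$ we have $|\theta-\theta_0|\le3T/2$, so every pair has $|x_i|\le6\beta KT\le\varepsilon/25$.

*Part (i).* We verify (4) throughout $I$ with $\lambda=10\beta K/\varepsilon$. A pair of the second type has $y_i=\varepsilon m_i'/(4K)$ and $|x_i|\le\frac32\beta Tm_i'$, so $g_i\ge\varepsilon m_i'/(8K)$. By (3),
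$$\beta h_im_i'\le\beta(4K+8K/\varepsilon)<\lambda .$$
A pair of the first type has $g_i\ge1/2$ and $h_i\le3$. Using $N\ge K/2$ and (5),
$$m_i''+\lambda m_i'-\beta h_i(m_i')^2\ge\frac{K\zeta}2-\frac{30\beta K^2}{\varepsilon}-27\beta K^2\ge K\zeta\Big(\frac12-\frac{32}{80}\Big)>0 .$$
By Lemma 1, no design has a local minimizer in $I$.

For existence, note that each $|m_i|$ diverges at both ends of the line. The only possible exceptions are $(a^*,z_N)$ at $+\infty$ and $(a^*,z_{-N})$ at $-\infty$. Thus $\mathcal L_n$ is coercive unless $n$ is supported on just one of these two pairs. In that case the margin is unbounded above, so the loss attains the value zero.

*Part (ii).* Some implicit reward is nonpositive, so $\beta\,\mathrm{KL}\le\max_i|x_i|$. Hence $J(0)\ge1-2\varepsilon-\varepsilon/25\ge1-3\varepsilon$, while $J\le2\varepsilon$ outside $I$. A maximizer therefore exists, and it has $V\ge J(0)$.

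*Part (iii).* Let $f_0=\sigma(1)-\frac12>0.23$. On $I$, the quantity $\sigma(y_i)-\sigma(x_i)$ is within $\varepsilon/3$ of $f_0$ for the first type of pair, and within $\varepsilon/3$ of $0$ for the second. By (1), the sum of $\omega_im_i'$ over the first type is $P'$. Since $\sum_i\omega_i\le1-P$, the flow (2) satisfies
$$|\dot\theta/\beta-f_0P'|\le\tfrac43\varepsilon K(1-P)\le K(1-P)/15 .$$
On $[\theta_0,-1/K]$ and at $1/K$, we have $P\ge0.49$ and $|\tanh K\theta|\ge0.76$. This gives $f_0|P'|>0.08K(1-P)$, so $\dot\theta$ is positive on the interval and negative at $1/K$. The flow thus converges to a point of $(-1/K,1/K)$, where $V\ge1-2\varepsilon\cosh1\ge1-4\varepsilon$. ∎

Several consequences follow from this proof.

1. **Online sampling stabilizes a maximum.** Freeze the on-policy design at the limit of online DPO. The gradient of the frozen loss vanishes there, so by Lemma 1 the limit is a strict local maximum of that loss.

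2. **Recollecting data between runs does not help.** Suppose that each round chooses a new design and minimizes the loss, with the base policy held fixed. Then every round returns reward at most $2\varepsilon$.

3. **Label noise is not the cause.** Replacing $\sigma(y_i)$ by a larger win frequency only decreases $h_i$. The bound on local minimizers therefore also holds for every finite dataset in which the better response always wins.

4. **The logistic loss is not the cause.** Let $\ell_i=p_i\psi(x_i)+(1-p_i)\psi(-x_i)$ with $p_i=\sigma(y_i)$, where $\psi$ is $C^2$ near $0$ and $\psi'(0)<0$. This covers IPO (Azar et al., 2023) and the hinge loss. Take $\lambda=\zeta/12$. As $\beta\to0$,
$$(\ell_i''+\lambda\ell_i')/\beta\to\psi'(0)(2p_i-1)(m_i''+\lambda m_i')<0$$
uniformly on $I$. So for small $\beta$, every local minimizer again has $V\le2\varepsilon$.

**Remark 3 (AuxDPO also fails here).** For every connected design, each minimizer of the population AuxDPO loss on this instance has $V\le2\varepsilon$; see Appendix A. The guarantee of Gopalan et al., which is stated for large $\beta$, therefore cannot extend to all $\beta$.

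### 3.2 Strong Regularization and Early Stopping

Proposition 2 takes $\beta$ small and concerns the points at which training ends. It suggests two remedies: increase $\beta$, or stop early. The next example shows that no value of $\beta$ is safe for all models. It has the same number of responses and parameters as the example of Gopalan et al., but needs no assumption on the relative frequencies.

**Proposition 4 (Reward decrease at any $\beta$).** *For every $\beta>0$, there is a promptless, two-token, one-parameter instance with three responses and rewards $(2,1,0)$ with the following property. For every connected design, $\mathcal L_n$ attains its minimum, and every global minimizer has $V<V(\theta_0)$. In contrast, $J'(\theta_0)>0$, so RLHF strictly increases the reward.*

To model early stopping, call a continuous path from $\theta_0$ a *descent path* if $\mathcal L_n$ never exceeds $\mathcal L_n(\theta_0)$ along it. This includes gradient flow with any positive preconditioner. Following Tang et al. (2024), we compare checkpoints by their reward at a given KL divergence.

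**Proposition 5 (Early stopping does not close the gap).** *For every $\varepsilon\in(0,\frac12)$, there is a two-token, one-parameter instance with two prompts, seven responses and rewards in $\{0,1\}$ such that:*

*(i) for every design and every $\beta>0$, each point of each descent path satisfies $V\le\varepsilon(2+\mathrm{KL})$;*

*(ii) for all sufficiently small $\beta$, online DPO eventually stays among policies with $V\ge1-\varepsilon$ and $\mathrm{KL}\le\log(1/\varepsilon)+2$.*

Within the KL budget used by online DPO, every offline checkpoint therefore has reward $O(\varepsilon\log(1/\varepsilon))$.

## 4 Towards Repairing DPO by Reweighting

### 4.1 A Design that Matches the RLHF Gradient

Let $\theta^*$ be an RLHF solution and let $\delta=r^*-r^\beta_{\theta^*}$. This is the residual that the auxiliary variables of AuxDPO are intended to absorb. Define the *misspecification* at $\theta^*$ by
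$$\Delta=\max_{s,a,a'}\big[\delta(s,a)-\delta(s,a')\big].$$
Evaluating all quantities at $\theta^*$, consider the design
$$n_i^*=\omega_i\,\frac{y_i-x_i}{\sigma(y_i)-\sigma(x_i)}>0,$$
where the fraction is read as $1/\sigma'(x_i)$ when $y_i=x_i$.

**Proposition 6 (When reweighting succeeds).** *For any dimension $d$:*

*(i) in a one-token instance, $\pi_{\theta^*}$ is the unique policy that minimizes $\mathcal L_{n^*}$, whatever the values of $\beta$ and $\Delta$;*

*(ii) for responses of any length, if $\Delta<\log(1+\beta)$, then $\theta^*$ is a local minimizer of $\mathcal L_{n^*}$. It is strict up to parameter directions that leave the policy unchanged.*

Part (i) shows that two tokens are necessary in Propositions 2 and 4. The condition in part (ii) does not involve the dimension, the response length or the coverage of the base policy.

### 4.2 The Misspecification Threshold

Let $\Delta^*(\beta)$ be the infimum of $\Delta$ over all instances and RLHF solutions that are not a local minimizer of $\mathcal L_n$ for any design.

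**Proposition 7 (The threshold is asymptotically sharp).** *For every $\beta>0$,*
$$\log(1+\beta)\le\Delta^*(\beta)\le\beta .$$
*For all sufficiently large $\beta$, also $\Delta^*(\beta)\le\log\beta+\log\log\beta+3$. Consequently,*
$$\frac{\Delta^*(\beta)}{\log(1+\beta)}\to1\qquad\text{both as }\beta\to0\text{ and as }\beta\to\infty .$$
*The upper bounds use two-token, one-parameter instances with a unique RLHF solution.*

At the common setting $\beta=0.1$, the threshold lies between $0.095$ and $0.1$. A reward error slightly above a tenth of a logit can thus prevent every design from making the RLHF policy a local minimizer.

**Remark 8 (Scope).** The design $n^*$ depends on $r^*$, so Proposition 6 is an existence result. Proposition 7 concerns exact recovery, and it leaves a gap for intermediate $\beta$. In Proposition 4, the instance depends on $\beta$ and the loss of reward can be small. All our examples are worst-case constructions, and we have not measured how often this geometry occurs in trained language models.

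## A Deferred Proofs

### A.1 Proof of Remark 3

Let $\xi$ be the score $\partial_\theta\log\pi_\theta$ at $\theta_0$, and take all covariances under $\pi_{\theta_0}$. AuxDPO adds to $r_\theta^\beta$ a free vector that is uncorrelated with $\xi$. For a connected design, it can reach zero loss at $\theta$ exactly when
$$B(\theta):=\mathrm{Cov}(r^*-r^\beta_\theta,\xi)=\sum_i\omega_i(\theta_0)\big(y_i-x_i(\theta)\big)m_i'(\theta_0)$$
vanishes. On $I$, the factor $y_i-x_i$ is within $1.04\varepsilon$ of $1$ or of $0$, according to the type of the pair. As in the proof of Proposition 2(iii),
$$B\ge K\big(1-P(\theta_0)\big)(0.49\cdot0.76-4.16\varepsilon)>0\quad\text{on }I .$$

Set $c=0$ for $a^*$. Then $\xi=c-N|t|\tanh\theta_0+\text{const}$, and $B(\theta)/\theta\to-\beta\,\mathrm{Cov}(c-N|t|,\xi)$ as $\theta\to\infty$. Given $t$, the two arguments of this covariance differ by a constant. The law of total covariance therefore gives
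$$\mathrm{Cov}(c-N|t|,\xi)\ge K^2\,\mathrm{Var}(t)-KN(1-\tanh\theta_0)\,\mathrm{Cov}(|t|,t)>0,$$
because $\mathrm{Cov}(|t|,t)=P(\theta_0)\,\mathbb E t<0$. So $B$ has a zero. The minimizers are then exactly the zeros of $B$, and all of them lie outside $I$. ∎

### A.2 Proof of Proposition 4

Fix $\beta$, take $q>0$ sufficiently small, and set $\theta_0=0$. The first token completes the response $a$ with probability $\sigma(4q\theta)$. Otherwise, a second token gives $z$ with probability $Q=qe^\theta/(1-q+qe^\theta)$ and $b$ with probability $1-Q$. The rewards of $(a,b,z)$ are $(2,1,0)$. Then
$$V=2-\sigma(-4q\theta)(1+Q),\qquad m_{ab}=4q\theta+\log(1-q+qe^\theta),\qquad m_{bz}=-\theta,$$
and $m_{az}=m_{ab}-\theta$. In particular, $J'(0)=V'(0)=q(1+q)-\frac12q(1-q)>0$.

*Where the reward does not decrease.* We have $V(\theta)\ge V(0)$ if and only if
$$\frac{2(Q-q)}{1+q}\le e^{4q\theta}-1.\tag{6}$$
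For $\theta<0$, the left side exceeds $-2q(1-e^\theta)$, since $Q\ge qe^\theta$. The right side is at most $-4q(1-e^\theta)$, by concavity of $v\mapsto v^{4q}$. So (6) fails.

For $3\le\theta\le q^{-1/2}$, the right side is at most $5q\theta$. If $qe^\theta\le1$, the left side is at least $q(e^\theta-1)(1-q)/(1+q)>5q\theta$. Otherwise $Q>1/2$, and the left side exceeds $5\sqrt q$. So (6) fails again. It remains to exclude minimizers in $[0,3]$ and in $[q^{-1/2},\infty)$.

*The interval $[0,3]$.* Define $\theta_-<0<\theta_+$ by $x_{az}(\theta_-)=2$ and $x_{ab}(\theta_+)=1$. Then $\theta_-\to-2/\beta$ as $q\to0$, and $\theta_+\le1/\beta+\log(1/q)$. We claim that for every $\theta\in[0,3]$ and every pair,
$$(1-\sqrt q)\,\ell_i(\theta_-)+\sqrt q\,\ell_i(\theta_+)<\ell_i(\theta).\tag{7}$$

For the pair $ab$, the loss is $\ell_{ab}(0)+O(q)$ on $[\theta_-,3]$ and zero at $\theta_+$. Since $\ell_{ab}(0)$ is a positive constant, (7) holds.

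The other two margins are nonpositive on $[0,3]$, so there $\ell_i(\theta)\ge\ell_i(0)$. At $\theta_-$, both losses are below $\ell_i(0)$ by a constant. Indeed, $\ell_{az}(\theta_-)=0$, and
$$\ell_{bz}(\theta_-)-\ell_{bz}(0)\to\int_0^2\big(\sigma(v)-\sigma(1)\big)\,dv<0$$
by strict concavity of $\sigma$ on $[0,2]$. At $\theta_+$, both losses are $O(\log(1/q))$. This proves (7). Summing over pairs gives $\mathcal L_n(\theta)>\min\{\mathcal L_n(\theta_-),\mathcal L_n(\theta_+)\}$.

*The half-line $[q^{-1/2},\infty)$.* Here $m_{ab}\ge\theta+\log q$ and $-m_{bz}=\theta$ tend to infinity uniformly as $q\to0$. So $\ell_{ab}$ and $\ell_{bz}$ exceed their bounded values at $\theta_-$, while $\ell_{az}\ge0=\ell_{az}(\theta_-)$. A connected design puts weight on $ab$ or $bz$, so $\mathcal L_n(\theta)>\mathcal L_n(\theta_-)$. Each of these two pairs also makes $\mathcal L_n$ coercive, so a minimizer exists. ∎

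### A.3 Proof of Proposition 5

Let $\Lambda=\log(1/\varepsilon)+1$, take $N$ sufficiently large, and put $S=N^3$ and $\theta_0=0$.

The first prompt has probability $1-N^{-2}$. Its first token completes the response $a$ with probability $\sigma(\theta-\Lambda)$. Otherwise, a second token gives $b$ with probability $Q=\sigma(\operatorname{logit}(2/S)-S\theta)$ and $z$ with probability $1-Q$.

The second prompt has probability $N^{-2}$. Its three first tokens have weights $e^{-S\theta}$, $1$ and $e^{N\theta}$. The outer two complete responses $u_-$ and $u_+$. The middle one has probability $Y=(1+e^{-S\theta}+e^{N\theta})^{-1}$. It leads to $v_1$ with conditional probability $Z=\sigma(5S(\frac12-\theta))$, and otherwise to $v_0$.

The responses $a$, $b$ and $v_1$ have reward $1$. The others have reward $0$.

*Part (i).* We first check that every pair with $y_i=1$ has $m_i'(0)+m_i(1)<0$, and that every pair with $y_i=0$ has $m_i(1)\ne0$.

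For the first prompt, $m_{az}'=1-SQ$, so $m_{az}'(0)=-1$ and $m_{az}(1)<1$. Also $m_{bz}'=-S$ and $m_{ab}'=1+S(1-Q)>0$. For the second prompt, the margins are differences of the functions $\log(\pi_\theta/\pi_{\theta_0})-\log(Y(\theta)/Y(0))$, and the check follows from this table:

| Response | $v_1$ | $u_-$ | $u_+$ | $v_0$ |
|---|---|---|---|---|
| Derivative at $0$ | $\le0$ | $-S$ | $N$ | $\ge0$ |
| Value at $1$ | $-5S/2$ | $-S$ | $N$ | $5S/2$ |

Recall that $f_0=\sigma(1)-\frac12$. If $y_i=1$, convexity of the loss in $x_i$ gives
$$\ell_i'(0)+\ell_i(1)-\ell_i(0)\ge-\beta f_0\big(m_i'(0)+m_i(1)\big)>0 .$$
If $y_i=0$, the left side equals $\ell_i(1)>0$. Thus $\mathcal L_n'(0)+\mathcal L_n(1)-\mathcal L_n(0)>0$ for every design and every $\beta$.

A descent path that reaches $1$ would force both $\mathcal L_n'(0)\le0$ and $\mathcal L_n(1)\le\mathcal L_n(0)$. Hence every descent path stays in $\theta<1$, where $a$ has probability at most $\varepsilon$.

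Let $p$ be the probability of $b$ under $\rho$ and $\pi_\theta$. Its base probability is at most $2/S$, so data processing gives $\mathrm{KL}\ge p\log(S/2)-\log2$. Therefore
$$V\le\varepsilon+\frac{\mathrm{KL}+\log2}{\log(S/2)}+N^{-2}\le\varepsilon(2+\mathrm{KL}).$$

*Part (ii).* Differentiation gives
$$\begin{aligned}V'={}&(1-N^{-2})\,\sigma(\Lambda-\theta)(1-Q)\big[\sigma(\theta-\Lambda)-SQ\big]\\&+NY^2Ze^{-S\theta}-N^{-1}Y^2Ze^{N\theta}-5NYZ(1-Z).\end{aligned}$$
We bound the four terms on $[0,2\Lambda]$.

- The first is at least $\frac12\sigma'(\Lambda)-3e^{-S\theta}$.
- For $\theta\le1/N$, we have $Y\ge1/5$ and $Z\ge1/2$, so the second is at least $3e^{-S\theta}$. For larger $\theta$, it is nonnegative and $e^{-S\theta}\le e^{-N^2}$.
- The third is at most $1/N$ in absolute value.
- The fourth is at most $5Ne^{-N/2}$ in absolute value, since $YZ(1-Z)\le e^{-N\theta-5S|\theta-1/2|}$.

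Hence $V'>0$ on $[0,2\Lambda]$.

Now fix $N$ and let $\beta\to0$. Since the rewards are binary, (1) and (2) give $\dot\theta/\beta\to f_0V'$ uniformly on $[0,2\Lambda]$. For small $\beta$, the flow therefore passes $2\Lambda$ and never returns.

For $\theta\ge2\Lambda$, we have $V\ge(1-N^{-2})\sigma(\Lambda)\ge1-\varepsilon$. Bounding the divergence at each prefix by its largest log-ratio gives
$$\mathrm{KL}\le\log(1+e^\Lambda)-\log(1-2/S)+N^{-2}\big(\log3+3Se^{-2N}\big)\le\Lambda+1.\qquad∎$$

### A.4 Proof of Proposition 6

Evaluate everything at $\theta^*$, and order the pairs so that $g_i=y_i-x_i\in[0,\Delta]$. By (1),
$$\nabla\mathcal L_{n^*}=-\beta\sum_i\omega_ig_i\nabla m_i=-\beta\,\mathbb E_\rho\mathrm{Cov}(\delta,\nabla\log\pi_\theta)=-\beta\nabla J=0 .$$

For one-token responses, the margins are affine in $\theta$. The loss is then convex, so $\theta^*$ minimizes it. It is strictly convex in the vector of all margins, which determines the policy. This proves (i).

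For (ii), let $W(s,a)=-\nabla^2\log\pi_\theta(a|s)$. This matrix is the sum, over the prefixes of $a$, of the covariance of the next token's feature vector. Thus $W\succeq0$, and its mean under $\rho$ and $\pi_{\theta^*}$ is the Fisher matrix $F$. By (1), also $F=\sum_i\omega_i\nabla m_i\nabla m_i^\top$.

Differentiating the loss twice with $n^*$ fixed, and then using (3), gives
$$\nabla^2\mathcal L_{n^*}=\beta^2\sum_i\omega_i\,g_ih_i\,\nabla m_i\nabla m_i^\top+\beta\,\mathbb E\big[(\delta-\mathbb E[\delta|s])\,W\big]\succeq\beta\Big(\frac{\beta\Delta}{e^\Delta-1}-\Delta\Big)F .$$
Here $g_ih_i$ is read as $1$ when $g_i=0$, and likewise $\Delta/(e^\Delta-1)$ when $\Delta=0$. The coefficient of $F$ is positive when $\Delta<\log(1+\beta)$.

Finally, if $v^\top Fv=0$, then $v^\top\phi$ is constant over the next tokens at every prefix. The whole family $\pi_\theta$ is then invariant along $v$. The Hessian is positive definite on the orthogonal complement of these directions, which proves (ii). ∎

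### A.5 Proof of Proposition 7

The lower bound is Proposition 6(ii). Both upper bounds follow from one construction. Define the nonnegative functions
$$E(u)=e^u-1-u,\qquad k(u)=ue^u-e^u+1 .$$

**Lemma 9.** *Fix $\beta$ and positive numbers $A,\eta,D,T,w_+,w_-$ with $D\le\Delta:=A+\eta$. Put $\mu=(\eta+(w_++w_-)DT)/A$ and*
$$G(u)=\Delta E(u)-\beta k(u)+\sum_\pm w_\pm\big[\pm DE(\pm Tu)-\beta k(\pm Tu)\big].$$
*Suppose that*

*(a) $\beta\max\{1/(e^\eta-1),\,T/(e^D-1)\}<1/\mu$, and*

*(b) $G(u)\le-cu^2$ on $\mathbb R$ for some $c>0$.*

*Then some two-token, one-parameter instance has a unique RLHF solution, with misspecification $\Delta$, that is not a local minimizer for any design.*

*Proof.* We use three equally likely prompts, named $0$, $+$ and $-$, and a small parameter $q>0$.

For prompt $0$, the first token completes the response $a$ with probability $1-P$. Otherwise, a second token gives $z$ with probability $Q$ and $b$ with probability $1-Q$. Here
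$$P=\sigma(\operatorname{logit}q+\kappa q\theta),\qquad Q=\sigma(\operatorname{logit}q+\theta),$$
and $\kappa$ is chosen below. Set $\delta(a)=0$, $\delta(b)=-A$ and $\delta(z)=\eta$.

Prompt $\pm$ has two one-token responses. One has probability $S_\pm=\sigma(\operatorname{logit}(w_\pm q^2)\pm T\theta)$ and $\delta=\pm D$. The other has $\delta=0$.

Take $\theta_0=U$ for a large constant $U$. Put $\theta^*=0$ and define $r^*=\delta+r^\beta_{\theta^*}$.

*Step 1: $\theta^*$ is the unique maximizer of $J$.* We have $J(\theta)=\mathbb E_{\rho,\pi_\theta}[\delta]-\beta\,\mathbb E_\rho D_{\rm KL}(\pi_\theta\|\pi_{\theta^*})$. Thus $\Gamma:=3(J(\theta)-J(0))=\Gamma_0+\Gamma_++\Gamma_-$, where
$$\begin{aligned}\Gamma_0&=P(\Delta Q-A)-q(\Delta q-A)-\beta d_{\rm KL}(P\|q)-\beta P\,d_{\rm KL}(Q\|q),\\ \Gamma_\pm&=\pm D(S_\pm-w_\pm q^2)-\beta d_{\rm KL}(S_\pm\|w_\pm q^2).\end{aligned}$$
Choose
$$\kappa=\frac{\Delta(1-q)+DT\sum_\pm w_\pm(1-w_\pm q^2)}{(1-q)(A-\Delta q)} .$$
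This makes $\Gamma'(0)=0$, and $\kappa\to1+\mu$ as $q\to0$.

On bounded sets of $\theta$,
$$P=q+\kappa q^2\theta+O(q^3),\qquad d_{\rm KL}(P\|q)=O(q^3),$$
$$Q=qe^\theta+O(q^2),\qquad d_{\rm KL}(Q\|q)=qk(\theta)+O(q^2).$$
The last two expansions apply to $S_\pm$ with $(q,\theta)$ replaced by $(w_\pm q^2,\pm T\theta)$. All these expressions are analytic in $(q,\theta)$ near $q=0$. Hence $\Gamma/q^2\to G$, together with two derivatives, uniformly on bounded sets. By (b) and $\Gamma(0)=\Gamma'(0)=0$, for each fixed $M$ and all small $q$ we obtain $\Gamma<0$ on $0<|\theta|\le M$.

For the tails, the inequality $d_{\rm KL}(p\|p_0)\ge p\log(p/p_0)-p+p_0$ implies
$$Bp-\beta d_{\rm KL}(p\|p_0)\le\beta p_0(e^{B/\beta}-1)\qquad\text{for all }B.\tag{8}$$
Let $C$ denote constants independent of $q$ and $\theta$. Applying (8) to $Q$ with $B=\Delta$, and to $S_\pm$ with $B=D+1$, gives
$$\Gamma_0\le(A-Cq)(q-P)+Cq^2,\qquad\Gamma_\pm\le Cq^2-S_\pm .$$
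Moreover, $q-P\le\min\{q,\kappa q^2|\theta|\}$. With $w=\min\{w_+,w_-\}$, it follows that
$$\Gamma\le C\min\{q,\;q^2(1+|\theta|)\}-\tfrac12\min\{1,\;wq^2e^{T|\theta|}\}.$$
This is negative for $|\theta|\ge M$ and small $q$, where $M$ does not depend on $q$.

*Step 2: condition (4) holds at $\theta^*$.* Choose $\lambda$ strictly between the two sides of (a), and order the pairs by decreasing $\delta$. As $q\to0$ with $U$ fixed, the limits at $\theta^*$ are:

| Pair | $g_i$ | $m_i'$ | $m_i''$ | $x_i$ |
|---|---|---|---|---|
| $(z,a)$ | $\eta$ | $1$ | $0$ | $-\beta U$ |
| $(z,b)$ | $\Delta$ | $1$ | $0$ | $-\beta U$ |
| prompt $\pm$ | $D$ | $T$ | $0$ | $-\beta TU$ |

By (3), $h_i\to1/(e^{g_i}-1)$ as $x_i\to-\infty$. These pairs therefore satisfy (4) when $U$ is large and $q$ is small.

The remaining pair $(a,b)$ has $g_i=A$, $m_i'=(1-\kappa)q$ and $m_i''=q(1-q)$. Since $h_i\le1+1/A$,
$$m_i''+\lambda m_i'-\beta h_i(m_i')^2=q\big(1-\lambda\mu+o(1)\big)>0 .$$
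Lemma 1 completes the proof. ∎

*The bound for large $\beta$.* Take $A=T=w_\pm=1$ and $\eta=D=\log\beta+\log\log\beta+2$. Then $\mu=3\eta$, and (a) reads $3\beta\eta<e^2\beta\log\beta-1$. This holds for large $\beta$.

Comparing power series gives $k(u)+k(-u)\ge E(u)+E(-u)\ge u^2$. So, for large $\beta$,
$$G(u)\le(\Delta+\eta)E(u)-\beta\big(k(u)+k(-u)\big)\le-(\beta-\Delta-\eta)u^2,$$
which is (b). Lemma 9 gives $\Delta^*(\beta)\le\eta+1$.

*The bound $\Delta^*(\beta)\le\beta$.* We first need an elementary inequality. Put
$$f_1(x)=\frac{k(-x)+E(-x)}{x^2}=\int_0^1e^{-tx}dt,\qquad f_2(x)=\frac{k(x)-E(x)}{x^2}=x\int_0^1t(1-t)e^{tx}dt .$$
On $[0,\infty)$ both functions are convex, $f_1$ is strictly decreasing, and $f_2$ is strictly increasing. Choose $\alpha\in(0,1)$ so that $\Phi=\alpha f_1+(1-\alpha)f_2$ has $\Phi'(3/2)=0$. Since $f_1(3/2)=0.5179\ldots$ and $f_2(3/2)=0.5596\ldots$, convexity gives $\Phi>0.517$ on $[0,\infty)$. In particular, $\alpha=\Phi(0)>0.517$.

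For $x<0$, we have $f_1\ge1+|x|/2$ and $f_2\ge-|x|/6$, so $\Phi\ge\alpha+|x|/6$. Also, $\Phi$ grows exponentially as $x\to\infty$. Hence there is an absolute constant $c_0>0$ such that
$$\Phi(x)\ge0.51+c_0|x|\qquad\text{on }\mathbb R.\tag{9}$$

Now let $0<\varepsilon\le\frac12$ and $0<\tau\le\varepsilon\min\{0.004,5c_0\}$. Take
$$A=\beta(1+\varepsilon),\qquad\eta=\beta\tau,\qquad D=\beta,\qquad T=1/\tau,$$
$$w_-=0.99\,\alpha\varepsilon\tau^2,\qquad w_+=0.99(1-\alpha)\varepsilon\tau^2 .$$
Then $\mu=\tau(1+0.99\varepsilon)/(1+\varepsilon)<\tau$, while the left side of (a) is less than $1/\tau$. So (a) holds. For (b), these choices give
$$G(u)/\beta=(1+\varepsilon+\tau)E(u)-k(u)-0.99\,\varepsilon u^2\,\Phi(u/\tau).$$

The function $(1+\varepsilon+\tau)E-k$ has third derivative $(\varepsilon+\tau-1-u)e^u$. This is nonpositive for $u\ge0$, and at most $1$ in absolute value for $u<0$. Taylor's theorem and (9) yield
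$$\frac{G(u)}\beta\le\frac{(\varepsilon+\tau)u^2}2+\frac{|u|^3}6-0.504\,\varepsilon u^2-\frac{0.99\,\varepsilon c_0|u|^3}{\tau}\le-0.002\,\varepsilon u^2 .$$
Lemma 9 gives $\Delta^*(\beta)\le\beta(1+\varepsilon+\tau)$. Letting $\varepsilon\to0$ completes the proof. ∎
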